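\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ne}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\NP}{\mathsf{NP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Sharp Computational Threshold for Long-Run Forecasts of Network Count Time Series}
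\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Nason showed that their softplus Poisson network autoregression (NGNAR) is stationary when its autoregressive and network parameters satisfy $|\alpha|+|\beta|<1$, and noted that this condition is not necessary. We show that its boundary is nevertheless the limit of efficient long-run forecasting. We consider the first-order model with $0<\alpha<1$, $\beta\le0$ and equal neighbour weights, which is stationary on every undirected graph. If $\alpha+|\beta|\le1$, the stationary mean of a vertex can be estimated in randomized polynomial time. For any fixed rational pair with $\alpha+|\beta|>1$, and any sufficiently large fixed intercept, it is $\PSPACE$-complete to decide whether that mean is near the bottom or near the top of its possible range. Only the graph and the vertex are part of the input. Consequently, for such parameters the stationary distribution has no efficiently computable formula, even approximately and up to a normalizing constant, unless the polynomial hierarchy collapses.
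\end{abstract}

\section{Introduction}

\subsection{The NGNAR model}
Let $G=(V,E)$ be a simple undirected graph with $N$ vertices, none of them isolated, and let $\Ne(i)$ be the set of neighbours of $i$. A count $X_{i,t}$ is observed at each vertex $i$ and time $t$. We put $\bX_t=(X_{i,t})_{i\in V}$ and write
\begin{equation}
(Wx)_i=\frac{1}{|\Ne(i)|}\sum_{j\in\Ne(i)}x_j
\end{equation}
for the equally weighted neighbour average.

\citet{LN} introduced the nonlinear generalized network autoregressive (NGNAR) model as a version for counts of the GNAR model of \citet{KLNN}. We study its simplest case, the global Poisson-NGNAR$(1,[1])$ process with the softplus response of \citet{WZH}. Given the past, the counts at time $t$ are independent, with
\begin{equation}\label{eq:model}
X_{i,t}\sim\Poi(M_{i,t}),\qquad
M_{i,t}=s\{a+\alpha X_{i,t-1}+\beta(W\bX_{t-1})_i\},\qquad s(x)=\log(1+e^x).
\end{equation}
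Unless stated otherwise we assume $a\ge0$, $0<\alpha<1$ and $\beta\le0$. We use the notation
\begin{equation}
\kappa=1-\alpha,\qquad A=(a+1)/\kappa,\qquad x_+=\max(x,0).
\end{equation}

\subsection{Negative network parameters and forecasting}
The main advantage of NGNAR over linear count models is that $\beta$ may be negative. \citet{LN} prove stationarity, existence of moments and asymptotic normality of estimators under a condition that, for \eqref{eq:model}, reads
\begin{equation}\label{eq:cond}
|\alpha|+|\beta|<1 .
\end{equation}
They point out that stationarity does not require \eqref{eq:cond}, and they forecast at longer horizons by iterating the one-step mean.

For positive $\beta$ there is little to improve. If $\beta>0$ and $\alpha+\beta\ge1$, the inequality $s(x)>x$, applied at a vertex of smallest mean, rules out a stationary solution with finite means. For negative $\beta$, on the other hand, the process is always stationary, and its $h$-step forecasts converge to the stationary means $\mu_i\in[0,A]$. We call $\mu_i$ the \emph{long-run forecast}, and ask how far beyond \eqref{eq:cond} it can be computed.

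The answer is that one can add the boundary of \eqref{eq:cond} and, if all graphs and intercepts are to be covered, nothing more. When $\alpha+|\beta|\le1$, simulation estimates $\mu_i$ in polynomial time (Proposition~\ref{prop:easy}). When $\alpha+|\beta|>1$ and the intercept is a large enough constant, telling $\mu_i\le\eps A$ from $\mu_i\ge(1-\eps)A$ is as hard as any problem that can be solved in polynomial space (Theorem~\ref{thm:main}).

\subsection{Some results for count processes with inhibition}
\citet{AF} give contraction conditions for a broad class of nonlinear network autoregressions. Inhibitory coefficients can be left out of such conditions by comparison with a linear process; see \citet{CGMT} in continuous time and \citet{CMM} in discrete time. Our Lemma~\ref{lem:stat} is an instance of that comparison. \citet{KMCC} prove mean-field approximations for Poisson autoregressions on block model graphs under contraction assumptions. We also use a block structure, but need an approximation that holds without contraction and for an exponentially long time.

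The closest hardness result for count processes is that of \citet{BK}, who show that the existence of a stationary regime is undecidable for ReLU Hawkes processes. Their input is an arbitrary signed matrix, and their computation is carried by a trajectory that grows without bound. In our setting stationarity is guaranteed, all moments are bounded uniformly in $G$, and one fixed negative coefficient governs all interactions between vertices.

\subsection{Computation in symmetric networks}
The model for our result is the computational transition of the hard-core distribution, which is tractable below the uniqueness threshold \citep{Weitz} and $\NP$-hard above it \citep{Sly,SS}. The marginals of such Gibbs distributions can always be approximated with an $\NP$ oracle \citep{Stock}, so the jump there is smaller than the one found here.

Prediction from a given initial state is $\PSPACE$-complete for majority dynamics on directed graphs \citep{CLPT}. Symmetry is an obstacle to results of this kind, since symmetric threshold networks updated in parallel have an energy function and end in cycles of length at most two \citep{GO}. The obstacle has been overcome with exponentially large weights \citep{Orponen} and with a specially designed update schedule \citep{GMST}. Model \eqref{eq:model} offers neither device, and a question about its stationary law does not let us choose the initial state. We use rare Poisson fluctuations in small groups of vertices to drive the computation instead.

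\section{Long-Run Forecasts: A Sharp Threshold}
We state the results here and describe the hard networks in Section~\ref{sec:con}. The appendix gives the proofs. The parameters $a,\alpha,\beta$ are always fixed, and they are rational in statements about algorithms.

\subsection{Stationarity}
\begin{lemma}\label{lem:stat}
On every graph, process \eqref{eq:model} has a unique stationary law $\pi_G$. Its means satisfy $0\le\mu_i\le A$, and $\E(X_{i,h}\mid\bX_0=x)\to\mu_i$ as $h\to\infty$ for every $x$.
\end{lemma}

\subsection{Upper bounds for prediction}
Under \eqref{eq:cond} the next result is the usual contraction argument. On the boundary it also uses $s'<1$.

\begin{proposition}\label{prop:easy}
Suppose that $\alpha+|\beta|\le1$. There is a constant $C=C(a,\alpha)$ such that, for all $G$, $i$ and $\eps\in(0,1/2)$,
\begin{equation}\label{eq:easy}
|\E(X_{i,h}\mid\bX_0=0)-\mu_i|\le\eps\qquad\text{whenever }h\ge\eps^{-C}.
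\end{equation}
A randomized algorithm estimates $\mu_i$ to within $\eps$, with probability at least $3/4$, in time polynomial in $N$ and $1/\eps$.
\end{proposition}

\begin{proposition}\label{prop:space}
For every $\beta\le0$ and every fixed $\eps>0$, the mean $\mu_i$ can be computed to within $\eps$ in space polynomial in $N$.
\end{proposition}

\subsection{The lower bound}
\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\beta<0$ be rational with $\alpha+|\beta|>1$, and let $\eps\in(0,1/2)$. There is an $a_0=a_0(\alpha,\beta,\eps)$ such that, for each fixed rational $a\ge a_0$, the following promise problem is $\PSPACE$-complete under polynomial-time many-one reductions. Given a connected simple undirected graph $G$ and a vertex $i$, decide whether
\begin{equation}
\mu_i\le\eps A\qquad\text{or}\qquad\mu_i\ge(1-\eps)A .
\end{equation}
\end{theorem}

Assume that $\BPP\ne\PSPACE$. Then the theorem is sharp in two respects. Its range of $(\alpha,\beta)$ is the complement of the range in Proposition~\ref{prop:easy}. Also, the constant guess $A/2$ always has error at most $A/2$, whereas no efficient method can guarantee an error below $(1/2-\eps)A$.

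One might still hope for an explicit stationary law in which only the normalizing constant is difficult, as for a Markov random field. This too is excluded.

\begin{corollary}\label{cor:form}
Take parameters as in Theorem~\ref{thm:main} with $\eps=1/10$. Suppose that a polynomial-time algorithm produces, from $G$, an integer $K$ and a Boolean circuit computing a function $\psi_G:\{0,\ldots,K\}^N\to\mathbb{N}_0$, such that $\psi_G/\sum_x\psi_G(x)$ is within total variation distance $1/10$ of $\pi_G$. Then $\PSPACE=\BPP^{\NP}$, and the polynomial hierarchy collapses.
\end{corollary}

\begin{remark}
The simulation in which \citet{LN} find NGNAR to predict best has $\alpha=0.1$ and $\beta=-0.8$. For this $\alpha$, long-run forecasting remains tractable at $\beta=-0.9$ for every intercept $a\ge0$. At $\beta=-0.91$ it is $\PSPACE$-complete for all large intercepts.
\end{remark}

\section{Construction of the Hard Networks}\label{sec:con}
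Fix $\alpha,\beta,\eps$ as in Theorem~\ref{thm:main} and put $g=|\beta|/\kappa$, so that $g>1$. Fix a language $\calL\in\PSPACE$ and an input word $\omega$. We turn $\omega$ into a system of Boolean rules, the rules into a circuit with symmetric weights, and the circuit into a graph.

The graph has large classes of $q^2$ vertices, which store bits, and small classes, called sources, which switch gates on and off. A large class departs from its mean-field behaviour with probability of order $e^{-q^2}$. Any required pattern of source counts is far more likely than that. The circuit is designed so that suitable patterns start and advance the computation, while no pattern can corrupt it once started.

Several ingredients are classical. We take correctness under arbitrary delays from \citet{MB}, self-stabilizing token rings from \citet{Dijk}, and the storage of a bit in many noisy components, mixed by expanders, from \citet{vN} and \citet{Pipp}.

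\subsection{The rule system}
\subsubsection{Programs}
A \emph{program} has Boolean registers $z_1,\ldots,z_L$, where $L\ge3$, and functions $\phi_1,\ldots,\phi_L$. Each $\phi_j$ reads at most two registers, neither of which is $z_j$, and each register is read by at most two functions. A \emph{sweep} performs $z_j:=\phi_j(z)$ for $j=1,\ldots,L$ in order.

\begin{lemma}\label{lem:prog}
From $\omega$ one can construct in polynomial time a program with a distinguished register $z_*$ such that, whatever the initial values, $z_*=\mathbb{I}(\omega\in\calL)$ at all times after the first $2^L$ sweeps.
\end{lemma}

\subsubsection{Rule definition}
Add Boolean flags $f_1,\ldots,f_L$, and let $f_0$ stand for $1-f_L$. A \emph{state} $\xi$ assigns values to the $2L$ variables. A \emph{literal} $\ell$ asserts that one variable has a given value, and $\bar\ell$ is its negation. A \emph{rule} $r$ consists of a set $\Gamma_r$ of literals, its \emph{guards}, and a literal $h_r$, its \emph{head}. For $j=1,\ldots,L$ and $v\in\{0,1\}$, the \emph{program rules} are
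\begin{equation}\label{eq:rules}
\begin{aligned}
f_j\ne f_{j-1}\ \text{ and }\ \phi_j(z)=v\quad&\Longrightarrow\quad z_j=v,\\
f_{j-1}=v\ \text{ and }\ z_j=\phi_j(z)\quad&\Longrightarrow\quad f_j=v,
\end{aligned}
\end{equation}
where each line gives one rule for each satisfying assignment of the variables on its left. A program rule has at most four guards, and none of them involves the variable of its head. We also give each literal one \emph{restoring rule}, which has that literal as head and no guards. Every literal occurs in at most $D$ rules, where $D$ is an absolute constant.

A variable is \emph{excited} in $\xi$ if some program rule has true guards and a false head on that variable. A state is \emph{legal} if exactly one $j\in\{1,\ldots,L\}$, the \emph{token}, has $f_j\ne f_{j-1}$. A legal state has exactly one excited variable: it is $z_j$ if $z_j\ne\phi_j(z)$, and $f_j$ otherwise. Flipping that variable gives another legal state, the \emph{successor}. Starting with the token at $1$, successive states carry out sweeps of the program, and each change of $f_L$ completes one sweep.

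\subsection{The symmetric circuit}
\subsubsection{Circuit definition}
The circuit has a unit for each literal and a unit, called a \emph{gate}, for each rule. Let $\calU$ be the set of units and $n=|\calU|$, so that $L\le n=O(L)$. Put $w=\min\{1,(g-1)/(D+6)\}$ and let $0<\delta<w/2$. Unit $u$ has a level $y_u(t)\in[0,1]$, and gate $r$ receives a source signal $S_r(t)\ge0$. The inputs to the units are
\begin{align}
I_\ell&=1-(1+\delta^3)y_{\bar\ell}-F_\ell,\qquad
F_\ell=w\sum_{r:\,\ell\in\Gamma_r}y_r+\delta\sum_{r:\,h_r=\ell}y_r,\label{eq:Il}\\
I_r&=\delta(k_r-y_{h_r})-w\sum_{\ell\in\Gamma_r}y_\ell-S_r,\label{eq:Ir}
\end{align}
where $k_r=2$ for program rules and $k_r=2/3$ for restoring rules. Setting $S_\ell=0$ for literals, we can write
\begin{equation}\label{eq:J}
I_u=b_u-\sum_{v\in\calU}J_{uv}y_v-S_u,
\end{equation}
where $b_u\in[0,1]$ and $J$ is \emph{symmetric} and non-negative with zero diagonal.

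\begin{definition}
A \emph{trajectory} is a sequence of levels and signals, on an interval of times, such that
\begin{equation}\label{eq:traj}
\big|y_u(t+1)-\{\alpha y_u(t)+\kappa I_u(t)\}_+\big|\le\delta^4\qquad(u\in\calU).
\end{equation}
Put $d_\ell=y_\ell+1-y_{\bar\ell}$. Literal $\ell$ is \emph{held} if $d_\ell\le\eps/2$, and gate $r$ is \emph{silent} if $y_r\le\delta^4$. The circuit is \emph{settled at} $\xi$ if all gates are silent and $d_\ell\le\delta^2$ for every literal $\ell$ that is true in $\xi$.
\end{definition}

Thus truth is represented by a low level. Since $d_\ell+d_{\bar\ell}=2$, at most one of $\ell$ and $\bar\ell$ is held. Possibly neither is.

\subsubsection{Circuit properties}
Gate $r$ is \emph{open} if $S_r=0$ and \emph{closed} if $S_r\ge1$. Let $\tau$ be a positive integer. In a \emph{pulse} at time $t$ on a set of gates, those gates are open at times $t,\ldots,t+\tau-2$ and closed at time $t+\tau-1$. All other gates are closed at all $\tau$ of these times.

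\begin{lemma}\label{lem:circ}
There are a rational $\delta$ and an integer $\tau$, depending only on $\alpha,\beta,\eps$, such that every trajectory starting at time $0$ has the following properties for $t\ge\tau$.
\begin{enumerate}
\item[(a)] If $\ell$ is held at time $t$, and no program rule with head $\bar\ell$ has all its guards held at time $t$, then $\ell$ is held at time $t+1$.
\item[(b)] Suppose that $d_\ell(t-1)\le1$ for every literal $\ell$ true in $\xi$. A pulse at time $t$ on the restoring gates of these literals leaves the circuit settled at $\xi$ at time $t+\tau$.
\item[(c)] Suppose that the circuit is settled at $\xi$ at time $t$, and that the guards of program rule $r$ are true in $\xi$. After a pulse on $\{r\}$ the circuit is settled, at time $t+\tau$, at the state obtained from $\xi$ by making $h_r$ true. After a pulse on the empty set it is still settled at $\xi$.
\end{enumerate}
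\end{lemma}

Part (a) places no restriction on the signals. A \emph{round} starting at time $t$ is the following sequence of $2L+1$ pulses. Choose $\xi$ as in (b), breaking ties in a fixed way, and apply the pulse in (b). Then visit $z_1,f_1,\ldots,z_L,f_L$ in order. If the visited variable is excited in the current $\xi$, pulse the first rule that excites it and flip the variable in $\xi$. Otherwise apply an empty pulse. Which gates are open at each time of the round is determined by the levels at time $t-1$.

\begin{lemma}\label{lem:comp}
Suppose that a trajectory on $[0,T]$ contains $2^L+1$ disjoint rounds within $[\tau,T]$. Then the literal $z_*=\mathbb{I}(\omega\in\calL)$ is held at time $T$, whatever the signals outside those rounds.
\end{lemma}

\subsection{The graph}
\subsubsection{Graph definition}
All vertices in \eqref{eq:model} have the same intercept and the same total neighbour weight. We obtain the different constants in \eqref{eq:J} from two reference units $P$ and $Q$, whose levels will be near $1$ and $0$. Let $\calU'=\calU\cup\{P,Q\}$ and $B=B_0n$, where the integer $B_0\ge g$ is chosen later. Give each unit a source weight $J_u^*$, equal to $w$ for gates, to $wB$ for $Q$, and to $0$ otherwise. Extend $J$ symmetrically, with zero diagonal, by
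\begin{equation}
J_{PQ}=B,\qquad J_{uP}=1-b_u,\qquad J_{uQ}=g-J_{uP}-J^*_u-\sum_{v\in\calU}J_{uv}\qquad(u\in\calU).
\end{equation}
The amount subtracted from $g$ is at most $1+(D+1)w$ for a literal and at most $1+6w$ for a gate. Hence $J_{uQ}>0$. The total weight $m_u=J_u^*+\sum_{v\in\calU'}J_{uv}$ equals $g$ for every $u\in\calU$.

Let $H$ be a common denominator of $g$, $w$, $\delta/3$ and $\delta^3$, and let $q\ge H\max_{u,v}J_{uv}$ be an odd prime. Order $\calU'$ arbitrarily, and take a copy $V_u$ of $\mathbb{F}_q^2$ for each $u\in\calU'$. For $u<v$, join $x\in V_u$ to $x'\in V_v$ when
\begin{equation}\label{eq:edges}
x'-x\in\{(j,j^2+k):j\in\mathbb{F}_q,\ 0\le k<HJ_{uv}\}.
\end{equation}
Finally, for each $u$ add $qHJ_u^*$ \emph{source vertices}, each joined to all of $V_u$ and to nothing else.

The resulting graph is simple. It is connected, because $V_Q$ has a source vertex and $J_{uQ}>0$ for all $u\ne Q$. A vertex of $V_u$ has $qHJ_{uv}$ neighbours in $V_v$ and has degree $qHm_u$. Translating all classes by the same element of $\mathbb{F}_q^2$ is an automorphism, so the vertices of a class share one stationary marginal.

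\subsubsection{Mean-field approximation}
Let $Ay_u^*(t)$ be the average count on the source vertices of $u$, or $0$ if there are none, and put
\begin{equation}\label{eq:levels}
y_u(t)=\frac{1}{Aq^2}\sum_{i\in V_u}\min(X_{i,t},A),\qquad S_u=wy_u^*,\qquad
\tilde I_u=1-\frac{g}{m_u}\Big(\sum_{v\in\calU'}J_{uv}y_v+J_u^*y_u^*\Big).
\end{equation}

\begin{lemma}\label{lem:mf}
There is a constant $C_0=C_0(\alpha,\beta)$ with the following property. Let $q\ge A\ge C_0$ and let the process be stationary. For each $t$, except on an event of probability at most $C_0An\,e^{-q^2}$, every $u\in\calU'$ satisfies
\begin{equation}\label{eq:mf}
\big|y_u(t+1)-\{\alpha y_u(t)+\kappa\tilde I_u(t)\}_+\big|\le C_0A^{-1/2},\qquad q^{-2}\sum_{i\in V_u}X_{i,t}\le2A .
\end{equation}
\end{lemma}

The tolerance $\delta^4$ in \eqref{eq:traj} does not depend on the size of the circuit. This is why one fixed intercept serves for all inputs.

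\section{Discussion}
For $0<\alpha<1$ and negative $\beta$, condition \eqref{eq:cond} can be discarded as far as stationarity is concerned. For long-run forecasting it can be relaxed to $\alpha+|\beta|\le1$. No weaker condition on these two coefficients gives an efficient method for all graphs and intercepts, unless $\BPP=\PSPACE$. The lower bound passes to every larger NGNAR class that contains \eqref{eq:model}, such as those with more lags, more neighbour stages or general weights.

Theorem~\ref{thm:main} is a worst-case result about the long run. Forecasts at horizons polynomial in $N$ can always be estimated by simulation. Our graphs have unbounded degree, and the intercept that the proof requires grows as $\alpha+|\beta|$ decreases to $1$. We have not located the threshold for a given small intercept or a given degree bound, and we have not treated $\alpha\le0$.

\appendix
\section{Proofs}

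\begin{proof}[Proof of Lemma~\ref{lem:stat}]
We use the Poisson process representation of \citet{FRT}. Let $\Pi_{i,t}$, for $i\in V$ and $t\in\mathbb{Z}$, be independent unit-rate Poisson processes, and let $\calF_t$ be generated by those with time index at most $t$. Consider the recursions
\begin{equation}
X_{i,t}=\Pi_{i,t}(M_{i,t}),\qquad Z_{i,t}=\Pi_{i,t}(\kappa A+\alpha Z_{i,t-1}).
\end{equation}
Since $s(x)\le x_++1$ and $\beta\le0$, we have $M_{i,t}\le\kappa A+\alpha X_{i,t-1}$. So the inequality $\bX_t\le\bZ_t$, once true, remains true.

Start $\bZ$ from zero at time $-k$. As $k\to\infty$ it increases to a stationary solution with independent coordinates of mean $A$, which we denote by $\bZ$ from now on. For $0<\theta\le\kappa/2$, repeated conditioning gives
\[
\log\E e^{\theta Z_{i,t}}=\kappa A\sum_{k\ge0}(e^{\theta_k}-1),\qquad\theta_0=\theta,\quad\theta_{k+1}=\alpha(e^{\theta_k}-1).
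\]
We have $e^x-1\le(1+\theta)x$ on $[0,\theta]$, and $\alpha(1+\theta)<1$. Hence the right side is at most $\kappa A\theta(1+\theta)/(\kappa-\alpha\theta)\le A\theta+2A\theta^2/\kappa$. Taking $\theta=\kappa/(2\sqrt A)$ yields
\begin{equation}\label{eq:mgf}
\E\exp\big\{\kappa(Z_{i,t}-A)_+/(2\sqrt A)\big\}\le1+e^{1/2}<3 .
\end{equation}
Also $\E(Z_{i,t+k}\mid\calF_t)\le A+\alpha^kZ_{i,t}$. Conditioning first on $\calF_{t+k-1}$ and using Jensen's inequality, we obtain, for $V'\subseteq V$ and $k\ge1$,
\begin{equation}\label{eq:zero}
\Prob(Z_{i,t+k}=0\text{ for all }i\in V'\mid\calF_t)\ge\exp\Big\{-\sum_{i\in V'}(A+\alpha^kZ_{i,t})\Big\}.
\end{equation}

The process $\bZ$ is ergodic and $\Prob(\bZ_t=0)>0$, so $\bZ$ vanishes at arbitrarily early times. Starting $\bX$ from zero at those times defines, consistently, a stationary adapted solution with $\bX_t\le\bZ_t$. We use this version in all later proofs. It gives $\mu_i\le A$.

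All transition probabilities of $\bX$ are positive. Thus the stationary law is unique, and it is the limit from every initial state $x$. The chain started at $x$ is dominated by the linear chain started at $x$, whose exponential moments are bounded in time by the calculation above. Hence the means converge as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Here $C$ and $c$ are positive constants that do not depend on $G$ or $\eps$. Let $\bY$ solve \eqref{eq:model} from $\bY_0=0$ with the same Poisson processes, so that $\bY_t\le\bZ_t$. Put
\[
\Delta_t=\max_i\E|X_{i,t}-Y_{i,t}|,\qquad U_i=\alpha|X_{i,t}-Y_{i,t}|+|\beta|\,(W|\bX_t-\bY_t|)_i .
\]
Then $\E U_i\le\Delta_t$ and $\E U_i^2\le\E Z_{i,t}^2$. In both processes the argument of $s$ at vertex $i$ and time $t+1$ is at most $a+Z_{i,t}$. For $K\ge0$ and $\gamma=e^{-a-K}/2$, we have $s'\le1-\gamma$ on $(-\infty,a+K]$, and $s'\le1$ everywhere. Therefore
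\[
\E|X_{i,t+1}-Y_{i,t+1}|\le(1-\gamma)\E U_i+\gamma\,\E\{U_i\,\mathbb{I}(Z_{i,t}>K)\}\le(1-\gamma)\Delta_t+\gamma Ce^{-cK},
\]
by \eqref{eq:mgf} and the Cauchy--Schwarz inequality. It follows that $\Delta_h\le Ae^{-\gamma h}+Ce^{-cK}$. Taking $K$ to be a large multiple of $\log(1/\eps)$ proves \eqref{eq:easy}.

To simulate $Y_{i,h}$ with finite precision, return $0$ if any count exceeds $K'=C\log(Nh/\eps)$. By \eqref{eq:mgf} and Cauchy--Schwarz, this changes the mean by at most $\eps$ when $C$ is large. Sampling each count to within total variation distance $\eps/(NhK')$ changes the mean by at most another $\eps$. The output lies in $[0,K']$, so the average of $O(K'^2/\eps^2)$ runs is within $3\eps$ of $\E Y_{i,h}$ with probability at least $3/4$. Take $h=\lceil\eps^{-C}\rceil$ and rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
The processes $\bX$ and $\bY$ above agree from the first non-negative time at which $\bZ$ vanishes. If $\max_iZ_{i,t}\le N^2$, then \eqref{eq:zero} gives $\Prob(\bZ_{t+N}=0\mid\calF_t)\ge e^{-C_1N}$ for a constant $C_1>0$. With $R=\lceil e^{2C_1N}\rceil$ and $h\ge RN$, we obtain
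\[
\Prob(\bX_h\ne\bY_h)\le(1-e^{-C_1N})^R+CRNe^{-cN^2},
\]
which tends to zero as $N\to\infty$. By Cauchy--Schwarz, $\E Y_{i,h}-\mu_i\to0$ uniformly over graphs on $N$ vertices. The finitely many small graphs can be tabulated.

The simulation in the previous proof is valid for all $\beta\le0$. With $h=2^{O(N)}$ it uses polynomial space and exponential time. The probability that its estimate exceeds a given rational number is an entry of an exponentially high power of a stochastic matrix of exponential size, whose entries are easily computed. Recursive squaring with polynomially many bits approximates this entry in polynomial space. Doing so for a fixed fine grid of numbers in $[0,A]$ locates $\mu_i$ to the required accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Take a deterministic machine for $\calL$ whose configurations on input $\omega$ are coded by $k$ bits, with $k$ polynomial in $|\omega|$. It halts in fewer than $2^k$ steps, and we let halting configurations be fixed points.

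Define a map $\Phi$ on triples consisting of a $k$-bit configuration, a counter modulo $2^k$ and an answer bit. If the counter is zero, $\Phi$ records in the answer bit whether the configuration is accepting, and replaces the configuration by the initial one. Otherwise it performs one machine step and keeps the answer bit. A machine step may act arbitrarily on invalid codes. In both cases $\Phi$ increments the counter. From any triple, the second restart occurs within $2^{k+1}$ iterations, and it and all later restarts record the correct answer.

Compute $\Phi$ by a Boolean circuit of polynomial size with fan-in and fan-out at most two, using a separate final copy gate for each output. Give the program one register for each gate of this circuit, in topological order. Follow these by $2k+1$ registers that store the triple, each of which copies the corresponding output. One sweep applies $\Phi$ to the triple. Let $z_*$ be the answer register, and note that $L\ge k+1$.
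\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
Implied constants depend only on $\alpha,\beta,\eps$. We take $\delta$ sufficiently small and $\tau=\lceil9/(\kappa\delta^3)\rceil$.

\emph{Step 1: literals move slowly.} Since $I_r\le2\delta$, every gate has $y_r\le3\delta$ after $O(\log(1/\delta))$ steps. From then on $F_\ell=O(\delta)$. As $\alpha y_\ell+\kappa(1-y_{\bar\ell})\ge0$, equation \eqref{eq:traj} gives
\[
y_\ell(t+1)=\alpha y_\ell(t)+\kappa\{1-y_{\bar\ell}(t)\}+O(\delta).
\]
Thus $\sigma=y_\ell+y_{\bar\ell}-1$ satisfies $\sigma(t+1)=(2\alpha-1)\sigma(t)+O(\delta)$. Since $0<\alpha<1$, we have $\sigma=O(\delta)$ after $O(\log(1/\delta))$ further steps. Now $2y_\ell=d_\ell+\sigma$ and $y_\ell(t+1)-y_\ell(t)=-\kappa\sigma(t)+O(\delta)$. So at all times $t\ge\tau/2$,
\begin{equation}\label{eq:slow}
y_r\le3\delta,\qquad y_\ell=d_\ell/2+O(\delta),\qquad y_\ell(t+1)-y_\ell(t)=O(\delta).
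\end{equation}

\emph{Step 2: silent gates.} For $t\ge\tau$, gate $r$ is silent at time $t$ in each of the following cases:
\begin{enumerate}
\item[(i)] $r$ was closed at time $t-1$;
\item[(ii)] some guard $\ell$ of $r$ is not held at time $t$;
\item[(iii)] $r$ is the restoring rule of $\bar\ell$, and $\ell$ is held at time $t$.
\end{enumerate}
In case (i), $\alpha y_r+\kappa I_r\le3\delta-\kappa<0$ at time $t-1$. In case (ii), \eqref{eq:slow} gives $y_\ell(t-1)\ge\eps/5$, so the same quantity is at most $3\delta-\kappa w\eps/5<0$.

In case (iii), $y_{\bar\ell}(t)\ge3/4$. By \eqref{eq:slow}, $y_{\bar\ell}\ge7/10$ at each of the preceding $\lceil120/\kappa\rceil$ times $t'$. At those times $I_r\le-\delta/30$, and hence
\[
y_r(t'+1)\le\max\{y_r(t')-\kappa\delta/40,\ \delta^4\}.
\]
As $y_r\le3\delta$ at the first of them, $y_r(t)\le\delta^4$.

\emph{Step 3: a drift inequality.} With the right sides evaluated at time $t$, equation \eqref{eq:traj} gives
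\begin{align*}
y_\ell(t+1)&\le\{\alpha y_\ell+\kappa(1-y_{\bar\ell})-\kappa\delta^3y_{\bar\ell}-\kappa F_\ell\}_++\delta^4,\\
1-y_{\bar\ell}(t+1)&\le\alpha(1-y_{\bar\ell})+\kappa(1+\delta^3)y_\ell+\kappa F_{\bar\ell}+\delta^4 .
\end{align*}
Let $\lambda=1-\min(\alpha,\kappa)/2$, which exceeds both $\alpha$ and $\kappa(1+\delta^3)$. Adding the two inequalities, in each case of the positive part, yields
\begin{equation}\label{eq:drift0}
d_\ell(t+1)\le\max\big[d_\ell-\kappa\{\delta^3(1-d_\ell)+F_\ell\},\ \lambda d_\ell\big]+\kappa F_{\bar\ell}+2\delta^4 .
\end{equation}
Suppose that, at time $t$, every gate occurring in $F_{\bar\ell}$ is silent, and that either $d_\ell\le1/2$ or $F_\ell\ge2\delta^3$. We claim that
\begin{equation}\label{eq:drift}
d_\ell(t+1)\le\max\{d_\ell(t)-\kappa\delta^3/4,\ \delta^2\}.
\end{equation}
Indeed $F_{\bar\ell}=O(\delta^4)$, and $\delta^3(1-d_\ell)+F_\ell\ge\delta^3/2$ because $d_\ell\le2$. This deals with the first term of the maximum in \eqref{eq:drift0}. For the second, $\lambda d_\ell+O(\delta^4)$ is at most $\delta^2$ if $d_\ell\le\delta^2$, and at most $d_\ell-\kappa\delta^3/4$ otherwise.

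By the choice of $\tau$, any $\tau-1$ consecutive applications of \eqref{eq:drift} bring $d_\ell$ to at most $\delta^2$.

\emph{Part (a).} A gate occurs in $F_{\bar\ell}$ if it has $\bar\ell$ as a guard, is a program rule with head $\bar\ell$, or is the restoring rule of $\bar\ell$. The first two kinds are silent by (ii), and the third by (iii). As $d_\ell\le\eps/2$ and $\delta^2\le\eps/2$, inequality \eqref{eq:drift} gives the result.

\emph{Part (b).} By (i), the gates outside the pulse are silent from time $t+1$ to $t+\tau$, and all gates are silent at time $t+\tau$. Let $\ell$ be true in $\xi$ and let $r$ be its restoring rule. No pulsed gate occurs in $F_{\bar\ell}$. By \eqref{eq:slow}, $d_\ell\le11/10$ at times $t$ and $t+1$.

Whenever $r$ is open and $d_\ell\le11/10$, we have $y_\ell\le3/5$ and $I_r\ge\delta/15$. At the next time, therefore, $y_r\ge\kappa\delta/15-\delta^4\ge2\delta^2$ and $F_\ell\ge2\delta^3$. By induction, \eqref{eq:drift} applies at times $t+1,\ldots,t+\tau-1$ and keeps $d_\ell\le11/10$. Hence $d_\ell(t+\tau)\le\delta^2$.

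\emph{Part (c).} All gates other than $r$ are silent from time $t$ to $t+\tau$, and $r$ is silent at time $t+\tau$. Let $\ell$ be true in $\xi$ and concern a variable other than that of $h_r$. Then $r$ does not occur in $F_{\bar\ell}$, so \eqref{eq:drift} keeps $y_\ell\le d_\ell\le\delta^2$ throughout. For an empty pulse the same argument covers every true literal.

In particular, the guards of $r$ have levels at most $\delta^2$. So $I_r\ge\delta-4w\delta^2\ge\delta/2$ while $r$ is open, and $F_{h_r}\ge2\delta^3$ at times $t+1,\ldots,t+\tau-1$. Since $r$ does not occur in $F_{\bar h_r}$, inequality \eqref{eq:drift} gives $d_{h_r}(t+\tau)\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
By Lemma~\ref{lem:circ}(b) and (c), after each pulse of a round the circuit is settled at the current $\xi$. By \eqref{eq:rules}, the visits to $z_j$ and $f_j$ leave $f_j=f_{j-1}$. So at the end of a round every flag equals the complement of the value that $f_L$ had after the first pulse. The final state is therefore legal with token $1$, and $f_L$ has changed during the round.

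Let $\xi^0$ be the state at the end of the first round, and let $\xi^1,\xi^2,\ldots$ be its successors. Say that the circuit is at \emph{stage} $\nu$ if every held literal is true in $\xi^\nu$, and every literal true in $\xi^\nu$ is held, except possibly the one on the excited variable. The first round ends at stage $0$.

Suppose that the circuit is at stage $\nu$ at time $t$. Let $\ell$ be true in $\xi^\nu$ and concern a variable that is not excited. No program rule with head $\bar\ell$ has all its guards true in $\xi^\nu$, so none has all its guards held. By Lemma~\ref{lem:circ}(a), $\ell$ is held at time $t+1$. If the opposite value of the excited variable is held at time $t+1$, the held literals are exactly those true in $\xi^{\nu+1}$, and the circuit is at stage $\nu+1$. Otherwise it is still at stage $\nu$.

This defines a non-decreasing stage $\nu(t)$. Whenever the circuit is settled at $\xi$, we have $\xi=\xi^{\nu(t)}$. So each of the $2^L$ later rounds contains a change of $f_L$ along the sequence $(\xi^\nu)$, and at least $2^L$ sweeps are complete by stage $\nu(T)$. By Lemma~\ref{lem:prog}, $z_*$ is correct in $\xi^{\nu(T)}$ and in its successor. Hence $z_*$ is not excited, and its true literal is held.
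\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
Here $C$ denotes constants that depend only on $\alpha$ and $\beta$, and $A$ is large. Write $\|x\|_u=q^{-2}\sum_{i\in V_u}|x_i|$. Let $E_t$ be the event that, for all $u\in\calU'$,
\begin{equation}\label{eq:Et}
\|(\bX_t-A)_+\|_u\le6\sqrt A/\kappa,\qquad\|\bX_{t+1}-\mathbf{M}_{t+1}\|_u\le4\sqrt A .
\end{equation}
Recall that $\bX_t\le\bZ_t$ and that $\bZ_t$ has independent coordinates. By \eqref{eq:mgf} and Markov's inequality, the first bound fails for a given $u$ with probability at most $(3e^{-3})^{q^2}\le e^{-q^2}$. When it holds, $\|\bX_t\|_u\le2A$ and $\|\mathbf{M}_{t+1}\|_u\le2A$.

A Poisson variable $X$ with mean $M$ satisfies $\E e^{\theta|X-M|}\le2e^{M\theta^2}$ for $0\le\theta\le1$. Take $\theta=A^{-1/2}$ and condition on $\calF_t$. When the first bound holds, the second then fails with probability at most $(2e^{2-4})^{q^2}\le e^{-q^2}$. Hence $\Prob(E_t^c)\le2(n+2)e^{-q^2}$.

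For $J_{uv}>0$, let $W_{uv}$ send a function on $V_v$ to its neighbour averages on $V_u$. By \eqref{eq:edges}, this is convolution with a probability measure on $\mathbb{F}_q^2$, so it does not increase the $L^1$ norm. Its eigenvalue at a non-trivial character is an average of terms of the form
\[
q^{-1}\sum_{j\in\mathbb{F}_q}\exp\big[2\pi\mathrm{i}\{k_1j+k_2(j^2+k)\}/q\big],\qquad(k_1,k_2)\ne(0,0).
\]
Such a term is zero if $k_2=0$, and is otherwise a normalized Gauss sum of modulus $q^{-1/2}$. So $W_{uv}$ has $L^2$ norm at most $q^{-1/2}$ on functions of mean zero. Splitting $\bX_t$ into $\min(\bX_t,A)$ and $(\bX_t-A)_+$, we find on $E_t$ that
\[
\|W_{uv}\bX_t-Ay_v(t)\|_u\le Aq^{-1/2}+6\sqrt A/\kappa\le C\sqrt A .
\]
On $V_u$ we have $W\bX_t=m_u^{-1}\{\sum_vJ_{uv}W_{uv}\bX_t+J_u^*Ay_u^*(t)\}$. Also $a=\kappa A-1$, $\beta=-\kappa g$ and $|s(x)-x_+|\le1$. Therefore, on $E_t$, and whatever the source counts,
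\begin{equation}\label{eq:onestep}
\big\|\bX_{t+1}-\{\alpha\bX_t+\kappa A\tilde I_u(t)\}_+\big\|_u\le C\sqrt A .
\end{equation}

It remains to control the spread $\rho_t=\min_{x\in\mathbb{R}}\|\bX_t-x\|_u$ within the class. Since $\tilde I_u(t)$ is the same at all vertices of $V_u$, inequality \eqref{eq:onestep} gives $\rho_{t+1}\le\alpha\rho_t+C\sqrt A$ on $E_t$. Let $k=O(\log A)$ satisfy $\alpha^k\le A^{-1/2}$, and work on $E_{t-k}\cap\cdots\cap E_{t+1}$. Then $\rho_{t-k}\le2A$, and so $\rho_t\le C\sqrt A$.

The distance in $\|\cdot\|_u$ from $\bX_t$ to its class average is at most $2\rho_t$. By \eqref{eq:Et}, the class average is within $C\sqrt A$ of $Ay_u$ at both times $t$ and $t+1$. We may thus replace $\bX_t$ by $Ay_u(t)$ in \eqref{eq:onestep}, average over $V_u$ and divide by $A$. This gives \eqref{eq:mf}. The exceptional probability is at most $2(k+2)(n+2)e^{-q^2}$.
\end{proof}

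\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership in $\PSPACE$ follows from Proposition~\ref{prop:space}. We prove hardness.

\emph{Step 1: constants.} Take $\delta$ and $\tau$ from Lemma~\ref{lem:circ}, and put $g_0=g/(1+2w)>1$. Choose $\eta\in(0,w]$ such that
\[
6g\eta\le\delta^4,\qquad g_0(1-5g\eta/\kappa)\ge1 .
\]
Choose integers $B_0\ge g^2/\eta$ and $\tau_0$ with $\alpha^{\tau_0}\le\eta$. Let $a_0$ be so large that $a\ge a_0$ implies
\[
A\ge C_0,\qquad C_0A^{-1/2}\le\eta,\qquad\E(Z_{i,t}-A)_+\le\eps A/4 .
\]
The last inequality is possible by \eqref{eq:mgf}. All these choices depend only on $\alpha,\beta,\eps$.

Fix a rational $a\ge a_0$. From now on constants may depend on $a$, but not on $\omega$. Let $q$ be the least prime exceeding $\max(n^3,q_0)$, where $q_0$ is a large constant. Then $q\ge A$ and $q\ge HB_0n=H\max J_{uv}$. The graph has $O(nq^2)$ vertices and can be constructed in polynomial time.

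\emph{Step 2: the reference units.} Suppose that \eqref{eq:mf} holds at all times under consideration. The total weight from $\calU$ to either reference unit is at most $gn$. Hence $m_Q\le B(1+2w)$, and
\[
\tilde I_P\ge1-gy_Q-\eta,\qquad\tilde I_Q\le1-g_0(y_P+S_Q).
\]
If $\tilde I_Q(t)\le0$, then $y_Q(t+1)\le\alpha y_Q(t)+\eta$. If $y_Q(t)\le2\eta/\kappa$, then $1-y_P(t+1)\le\alpha\{1-y_P(t)\}+4g\eta$. Therefore, after $2\tau_0$ consecutive times with $S_Q\ge1$,
\begin{equation}\label{eq:ref}
y_Q\le2\eta/\kappa,\qquad1-y_P\le5g\eta/\kappa .
\end{equation}
These bounds imply $\tilde I_Q\le0$ for every $S_Q\ge0$, so by the same two recursions they persist. Under \eqref{eq:ref}, each $u\in\calU$ has
\[
|\tilde I_u-I_u|=|J_{uP}(1-y_P)-J_{uQ}y_Q|\le5g\eta/\kappa .
\]
Since $\eta+5g\eta\le\delta^4$, the levels and signals in \eqref{eq:levels} form a trajectory from the first time at which \eqref{eq:ref} holds.

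\emph{Step 3: prescribing the sources.} Let $K=\lceil A/w\rceil$. If all source vertices of $u$ have count $K$, then $S_u\ge1$. If they all have count $0$, then $S_u=0$.

Divide the times from $0$ onwards into blocks of a common length $q+O(n)$. In a block starting at time $t$, we prescribe source counts in $\{0,K\}$ from time $t+q+1$. For the first $2\tau_0+\tau+1$ steps we prescribe $K$ at every source vertex. We then prescribe the signals of a round, keeping the source of $Q$ at $K$. The block ends when the round ends. Each prescription is determined before the time to which it applies.

Put $M_-=s(-2|\beta|A)>0$ and $M_+=\kappa A+\alpha K$. Say that $\Pi_{i,t'}$ \emph{obeys} the prescription $x\in\{0,K\}$ if $\Pi_{i,t'}(M_-)=\Pi_{i,t'}(M_+)=x$. Given $\calF_{t'-1}$, these events are independent over $i$, and each has probability at least some constant $p_0>0$.

Call the block \emph{successful} if $Z_{i,t+q}=0$ at every source vertex and every prescription in the block is obeyed. Suppose that \eqref{eq:mf} holds throughout a successful block. A source vertex whose count is at most $K$ then has its next conditional mean in $[M_-,M_+]$. All source counts are zero at time $t+q$. By induction, they take their prescribed values.

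There are $O(qn)$ source vertices and $O(n)$ prescribed times. Suppose that $Z_{i,t}\le q^2$ at every source vertex at the start of the block. By \eqref{eq:zero}, the conditional probability of success given $\calF_t$ is then at least
\[
\exp\{-O(qn)(A+\alpha^qq^2)\}\,p_0^{O(qn^2)}\ \ge\ p:=e^{-Cqn^2}.
\]

\emph{Step 4: many successes occur before any error.} Take $R=\lceil2^{L+1}q/p\rceil$ blocks, and let $T$ be the time at which they end. Since $L\le n\le q^{1/3}$, we have $\log T=O(q^{5/3})$.

Let $\Omega$ be the event that, at all times in $[0,T]$, \eqref{eq:mf} holds and $Z_{i,t}\le q^2$ at every source vertex. Lemma~\ref{lem:mf} and \eqref{eq:mgf} give
\[
\Prob(\Omega^c)\le CTqn\,e^{-cq^2},
\]
which tends to zero as $q\to\infty$.

Count the blocks that are successful or that start with $Z_{i,t}>q^2$ at some source vertex. Given the past, each block is counted with probability at least $p$. The total therefore stochastically dominates a $\Bin(R,p)$ variable, whose mean is at least $2^{L+1}q$. By Chebyshev's inequality, the total is at least $2^L+1$ with probability $1-O(1/q)$. On $\Omega$, every counted block is successful.

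For $q_0$ large it follows that, with probability at least $1-\eps/4$, the event $\Omega$ holds and $2^L+1$ blocks are successful. In that case the first successful block establishes \eqref{eq:ref} at least $\tau$ steps before its round begins. By Step 2 and Lemma~\ref{lem:comp}, the literal $z_*=\mathbb{I}(\omega\in\calL)$ is held at time $T$.

\emph{Step 5: reading the answer.} Let $\ell$ be the literal $z_*=0$, and take any $i\in V_\ell$. If $\ell$ is held then $y_\ell\le\eps/2$, and if $\bar\ell$ is held then $y_\ell\ge1-\eps/2$. The process is stationary and the vertices of $V_\ell$ have the same marginal. Hence
\begin{equation}\label{eq:gap}
A^{-1}\E_{\pi_G}\min(X_i,A)=\E y_\ell(T)\ \begin{cases}\le3\eps/4,&\omega\notin\calL,\\ \ge1-3\eps/4,&\omega\in\calL.\end{cases}
\end{equation}
Finally, $0\le\mu_i-\E_{\pi_G}\min(X_i,A)\le\E(Z_{i,t}-A)_+\le\eps A/4$. So $\omega\mapsto(G,i)$ is the required reduction.
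\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:form}]
Apply the supposed algorithm to the graph in the preceding proof. By \eqref{eq:gap}, the ratio
\[
\frac{\sum_x\psi_G(x)\min(x_i,A)}{A\sum_x\psi_G(x)}
\]
is at most $1/5$ if $\omega\notin\calL$ and at least $4/5$ if $\omega\in\calL$. After clearing the denominator of $A$, both sums are $\#\mathsf{P}$ functions of $\omega$. Every $\#\mathsf{P}$ function can be approximated within any constant factor greater than $1$ in randomized polynomial time with an $\NP$ oracle \citep{Stock,JVV}. Hence $\calL\in\BPP^{\NP}$. This class lies in the third level of the polynomial hierarchy, and the whole hierarchy lies in $\PSPACE$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armillotta and Fokianos(2023)]{AF}
Armillotta, M. and Fokianos, K. (2023) Nonlinear network autoregression. \emph{Annals of Statistics}, 51. arXiv:2202.03852.

\bibitem[Baeumer and Kresin(2026)]{BK}
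Baeumer, B. and Kresin, C. (2026) Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

\bibitem[Chistikov et~al.(2020)]{CLPT}
Chistikov, D., Lisowski, G., Paterson, M. and Turrini, P. (2020) Convergence of opinion diffusion is PSPACE-complete. \emph{Proceedings of the 34th AAAI Conference on Artificial Intelligence}.

\bibitem[Costa et~al.(2020)]{CGMT}
Costa, M., Graham, C., Marsalle, L. and Tran, V.~C. (2020) Renewal in Hawkes processes with self-excitation and inhibition. \emph{Advances in Applied Probability}, 52.

\bibitem[Costa et~al.(2024)]{CMM}
Costa, M., Maillard, P. and Muraro, A. (2024) Stability of discrete-time Hawkes process with inhibition: towards a general condition. arXiv:2409.01660.

\bibitem[Dijkstra(1974)]{Dijk}
Dijkstra, E.~W. (1974) Self-stabilizing systems in spite of distributed control. \emph{Communications of the ACM}, 17.

\bibitem[Fokianos et~al.(2009)]{FRT}
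Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009) Poisson autoregression. \emph{Journal of the American Statistical Association}, 104.

\bibitem[Goles et~al.(2016)]{GMST}
Goles, E., Montealegre, P., Salo, V. and T\"orm\"a, I. (2016) PSPACE-completeness of majority automata networks. \emph{Theoretical Computer Science}, 609. arXiv:1501.03992.

\bibitem[Goles and Olivos(1980)]{GO}
Goles, E. and Olivos, J. (1980) Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics}, 30.

\bibitem[Jerrum et~al.(1986)]{JVV}
Jerrum, M.~R., Valiant, L.~G. and Vazirani, V.~V. (1986) Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science}, 43.

\bibitem[Khabou et~al.(2026)]{KMCC}
Khabou, M., Marks, J., Corneck, J. and Cohen, E.~A.~K. (2026) Poisson autoregression on a large network with a stochastic block model structure. arXiv:2610.05365.

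\bibitem[Knight et~al.(2020)]{KLNN}
Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020) Generalized network autoregressive processes and the GNAR package. \emph{Journal of Statistical Software}, 96.

\bibitem[Liu and Nason(2023)]{LN}
Liu, H. and Nason, G. (2023) New methods for network count time series. arXiv:2312.01944.

\bibitem[Orponen(1996)]{Orponen}
Orponen, P. (1996) The computational power of discrete Hopfield nets with hidden units. \emph{Neural Computation}, 8.

\bibitem[Pippenger(1985)]{Pipp}
Pippenger, N. (1985) On networks of noisy gates. \emph{Proceedings of the 26th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Sly(2010)]{Sly}
Sly, A. (2010) Computational transition at the uniqueness threshold. \emph{Proceedings of the 51st IEEE Symposium on Foundations of Computer Science}.

\bibitem[Sly and Sun(2014)]{SS}
Sly, A. and Sun, N. (2014) Counting in two-spin models on $d$-regular graphs. \emph{Annals of Probability}, 42.

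\bibitem[Stockmeyer(1985)]{Stock}
Stockmeyer, L. (1985) On approximation algorithms for \#P. \emph{SIAM Journal on Computing}, 14.

\bibitem[von Neumann(1956)]{vN}
von Neumann, J. (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press.

\bibitem[Muller and Bartky(1959)]{MB}
Muller, D.~E. and Bartky, W.~S. (1959) A theory of asynchronous circuits. \emph{Proceedings of an International Symposium on the Theory of Switching}. Harvard University Press.

\bibitem[Wei{\ss} et~al.(2022)]{WZH}
Wei{\ss}, C.~H., Zhu, F. and Hoshiyar, A. (2022) Softplus INGARCH models. \emph{Statistica Sinica}, 32.

\bibitem[Weitz(2006)]{Weitz}
Weitz, D. (2006) Counting independent sets up to the tree threshold. \emph{Proceedings of the 38th ACM Symposium on Theory of Computing}.

\end{thebibliography}

\end{document}
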